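\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wbar}{\overline{w}}

\begin{document}

\title{\textbf{Dual Fisher Width and the Cram\'er--Rao Inequality\\ in Every Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
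\maketitle

\begin{abstract}
The Cram\'er--Rao and van Trees inequalities bound the second moments of an
estimation error by the inverse Fisher matrix. In high dimensions this says
little about the error in a general norm. Ky recently introduced Fisher width
and suggested that its dual, the Gaussian width under the inverse Fisher
metric, should measure estimation uncertainty.

We determine, for every norm, to what extent this is true. In every regular
model and at every sample size, the minimax error over a ball is, up to a
universal constant, at least the smaller of the radius and the dual Fisher
width of an averaged metric divided by $\kappa$. Here $\kappa$ is the best
constant comparing Gaussian with Rademacher averages in the norm. The score
need only have finite variance, and the metric may vary arbitrarily fast. The
factor $\kappa$ is optimal for each individual norm. It is at most of order
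$\sqrt{\log d}$, and it is bounded for $\ell_1$ and for the trace norm.

The method needs only the hardness of two-point tests. It gives Assouad's lemma
for arbitrary directions and norms, and near-optimality of Gaussian noise for
differential privacy in every norm. It also shows that a separable Banach space
has finite cotype if and only if the nonsingular translations of each
probability measure on it lie in the Cameron--Martin space of some Gaussian
measure.
\end{abstract}

\section{Introduction}

\subsection{Estimation Error on Statistical Manifolds}

The Fisher metric $G(\theta)$ limits the accuracy of estimation through the
Cram\'er--Rao inequality, which bounds the covariance of an unbiased estimator
from below by $G(\theta)^{-1}$. This suffices for quadratic losses, but not for
other norms. If $x,y\in\R^m$ are independent standard Gaussian vectors, the
matrix $xy^\top$ has the same covariance as a standard Gaussian matrix. Its
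trace norm is of order $m$, while that of the Gaussian matrix is of order
$m^{3/2}$.

\citet{Ky2026a} introduced the Fisher width $w_G(T)=w(G^{1/2}T)$, where $w$ is
Gaussian width, and used it to bound generalization error. That paper ends by
suggesting that the dual width $w_{G^{-1}}(T)$ should measure estimation
uncertainty. It also asks for a theory in which the metric varies over the
manifold. To make the suggestion precise, let $T\subset\R^d$ be an
origin-symmetric convex body, and measure error in the norm
$\|x\|=\sup_{v\in T}\langle x,v\rangle$. Every norm has this form, and
\[
w_{G^{-1}}(T)=\E\|G^{-1/2}g\|,\qquad g\sim\mathcal N(0,I_d).
\]
This is the minimax risk of the Gaussian shift model with Fisher matrix $G$. It
is also the H\'ajek--Le Cam bound for a fixed model as the sample size tends to
infinity. We ask whether the Fisher metric \emph{by itself} forces an error of
this size, when no Gaussian approximation is available. Two corrections are
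necessary, one for the variation of the metric and one for the geometry of the
norm.

\begin{definition*}[Averaged width and Gaussian--Rademacher constant]
For a compact set $D$ of parameters, the \emph{averaged dual Fisher width} is
\[
\wbar(T;D)=\min\bigl\{w_{G^{-1}}(T):\
G\in\operatorname{conv}\{G(\theta):\theta\in D\}\bigr\}.
\]
The \emph{Gaussian--Rademacher constant} $\kappa(T)$ is the least $\kappa$ such
that
\[
\E\Bigl\|\sum_i g_ix_i\Bigr\|\le\kappa\,\E\Bigl\|\sum_i\eps_ix_i\Bigr\|
\]
for all finite families $(x_i)$ in $\R^d$. Here the $g_i$ are independent
standard Gaussians and the $\eps_i$ are independent uniform signs.
\end{definition*}

Our main result is that these two corrections are also sufficient.

\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We prove a Cram\'er--Rao inequality in every norm
(Theorem~\ref{thm:main}). For every regular model, every ball
$D=\{\theta:\|\theta-\theta_0\|\le r\}$ of parameters, and every sample size
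$n$,
\[
\inf_{\widehat\theta}\ \sup_{\theta\in D}\ \E_\theta\|\widehat\theta-\theta\|
\ \ge\ c\,\min\Bigl\{r,\ \frac{\wbar(T;D)}{\kappa(T)\sqrt n}\Bigr\},
\]
where $c>0$ is universal. There is no condition on the tails of the score, on
second derivatives of the likelihood, or on curvature.

\item[(C2)] We show that $\kappa(T)$ is the optimal factor, up to a universal
constant, for each norm and each $n$ (Theorem~\ref{thm:tight}). The worst loss
in dimension $d$ is therefore of order $\sqrt{\log d}$, and the trace norm
suffers only a constant loss, whatever the Fisher matrix.

\item[(C3)] We extend the bound to models with no Fisher information. If a
random vector is hard to distinguish from each of its translates by an
arbitrary set of vectors, then so is a Gaussian vector whose expected norm is
larger by a factor $O(\kappa(T))$ (Theorem~\ref{thm:twopoint}). This gives
Assouad's lemma and differential privacy lower bounds in every norm.

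\item[(C4)] We characterize the separable Banach spaces in which the inequality
is dimension-free: they are the spaces of finite cotype. They are also exactly
the spaces in which, for every noise, one Gaussian noise prevents the perfect
detection of every signal that the given noise does
(Theorem~\ref{thm:banach}).
\end{itemize}

\subsection{Related Work}

\paragraph{Information inequalities.}
The van Trees inequality gives finite-sample bounds for quadratic losses
\citep{GillLevit1995,GassiatStoltz2024}. It has extensions to entropy
\citep{Efroimovich1979} and to $\ell_q$ losses \citep{ChenOzgur2024}. The local
asymptotic minimax theorem covers all norms, but only in the limit
\citep{vanderVaart1998}. For the Gaussian shift model, finite-sample bounds by
Gaussian width follow from Anderson's inequality \citep{DepersinLecue2022}. The
lemma of \citet{Assouad1983} needs a loss that separates over the coordinates
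of a cube. \citet{Ky2026b} studies $w_{G^{-1}}$ as a threshold for recovery
from Gaussian measurements, which is a different problem from ours.

\paragraph{Gaussian comparison in convex geometry.}
We use stochastic localization \citep{Eldan2013}, which \citet{EldanLehec2014}
applied to compare norms with Gaussian norms. The closest earlier inequality is
due to \citet{BizeulKlartag2025}. With the recent dimension-free third-moment
bound, it gives $\E\|g\|\le C\sqrt{\log d}\,\E\|Z\|$ for isotropic log-concave
$Z$; see \citet{Brazitikos2026}, who also treats sums of copies. Our vectors
are not log-concave, our proof uses no third-moment or isoperimetric estimate,
and our constant depends on the norm instead of the dimension. Adding
independent martingale embeddings to concentrate their covariance is an idea of
\citet{EldanMikulincerZhai2020}. The least Fisher information of a density on a
convex body was studied by \citet{SmirnovVershynin2026} and bounded from above
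by \citet{Brazitikos2026}. Lemma~\ref{lem:capacity} bounds it from below.

\paragraph{Optimality of Gaussian noise.}
In differential privacy, correlated Gaussian noise is known to be nearly
optimal for $\ell_2$ and $\ell_\infty$ error on large data sets
\citep{EdmondsNikolovUllman2020}, and for $\ell_p$ error, $p\ge2$, among
unbiased mechanisms \citep{NikolovTang2024}. These proofs bound the covariance
of the error, which the example $xy^\top$ shows to be insufficient in general.

\paragraph{Admissible translations.}
In a Hilbert space, the admissible translations of a measure lie in the range
of a Hilbert--Schmidt operator, hence in a Cameron--Martin space
\citep{Skorohod1974}. Banach space versions were studied by \citet{Linde1977}
and \citet{Chevet1981}, among others; see \citet{Bogachev2010}. The link
between $\kappa$ and cotype is due to \citet{MaureyPisier1976}. We know of no
earlier result on translations that covers all spaces of finite cotype.

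\section{Dual Fisher Width}

\subsection{Regular Models and Fisher Information}

Throughout, $\|\cdot\|$ is the norm defined by $T$, $|\cdot|$ is the Euclidean
norm, and $\|h\|_G^2=h^\top Gh$. The letters $c,C$ denote positive universal
constants. The dual width decreases as $G$ increases in the semidefinite order.

We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$,
and apply the same notation to random vectors. Recall that $\TV\le H$, that
both distances contract under Markov kernels, and that $H^2$ is jointly convex
and subadditive over products.

\begin{definition}[Regular model]
A family of densities $(p_\theta)$, indexed by an open set $\Theta\subset\R^d$,
is \emph{regular} if $\theta\mapsto\sqrt{p_\theta}$ is continuously
differentiable into $L^2$, and the Fisher matrix, given by
$h^\top G(\theta)h=4\|\partial_h\sqrt{p_\theta}\|_{L^2}^2$, is positive
definite.
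\end{definition}

A random vector $Z$ in $\R^d$ has \emph{finite Fisher information} if it has a
density whose square root $u$ is in the Sobolev space $W^{1,2}(\R^d)$. The
location model $\theta+Z$ is then regular, with Fisher matrix
$J(Z)=4\int\nabla u\,\nabla u^\top\succ0$. The description of $W^{1,2}$ by
difference quotients shows that, for $Z$ with a density,
\begin{equation}\label{eq:hell}
J(Z)\preceq G\quad\Longleftrightarrow\quad
H(Z,Z+h)\le\tfrac12\|h\|_G\ \text{ for all }h.
\end{equation}
It also gives $\frac12\|h\|_{J(Z)}=\lim_{s\downarrow0}H(Z,Z+sh)/s$. By
\eqref{eq:hell}, the condition $J\preceq G$ is preserved under mixtures.

\subsection{Basic Properties}

The constant $\kappa(T)$ is unchanged by linear changes of coordinates. The
following bound is classical.

\begin{lemma}[Range of $\kappa$]\label{lem:kappa}
For every $T$, we have $1\le\kappa(T)\le C\sqrt{\log(d+1)}$.
\end{lemma}

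\begin{proof}
For the lower bound, take all $x_i$ equal and use the central limit theorem.
For the upper bound, use John's theorem to arrange
$\|x\|\le|x|\le\sqrt d\,\|x\|$, and split each $g_i$ according to whether
$|g_i|\le t$. The contraction principle and the Khintchine--Kahane inequality
give
\[
\E\Bigl\|\sum g_ix_i\Bigr\|
\le t\,\E\Bigl\|\sum\eps_ix_i\Bigr\|+Ce^{-t^2/8}\Bigl(\sum|x_i|^2\Bigr)^{1/2}
\le\bigl(t+C\sqrt{2d}\,e^{-t^2/8}\bigr)\E\Bigl\|\sum\eps_ix_i\Bigr\|.
\]
Take $t=2\sqrt{\log(d+1)}$.
\end{proof}

Let $N=N(T)$ be the least integer $N\ge8$ with
$\E\max_{i\le N}|g_i|\ge16\kappa(T)$. Then
\begin{equation}\label{eq:N}
\log N\le C\kappa(T)^2 .
\end{equation}
Our lower bounds use $\kappa(T)$ only through the next lemma.

\begin{lemma}[Growth of independent sums]\label{lem:growth}
If $\xi_1,\xi_2,\dots$ are i.i.d.\ centered integrable vectors in $\R^d$, then
$\E\|\xi_1+\dots+\xi_{N^j}\|\ge8^j\,\E\|\xi_1\|$ for every $j\ge1$.
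\end{lemma}

\begin{proof}
Jensen's inequality, applied conditionally on $(g_i)$, gives the first step of
\[
\E\max_{i\le N}|g_i|\cdot\E\|\xi_1\|
\le\E\Bigl\|\sum_{i\le N}g_i\xi_i\Bigr\|
\le\kappa(T)\,\E\Bigl\|\sum_{i\le N}\eps_i\xi_i\Bigr\|
\le2\kappa(T)\,\E\Bigl\|\sum_{i\le N}\xi_i\Bigr\|.
\]
The last step is symmetrization. This proves the case $j=1$. The general case
follows by applying it to sums of blocks.
\end{proof}

\subsection{Examples}

\begin{example}[Vector and matrix norms]\label{ex:norms}
Khintchine's inequality gives $\kappa\le\sqrt{2p}$ for $\ell_p^d$. For
$\ell_\infty^d$, the coordinate vectors show that $\kappa\ge c\sqrt{\log d}$.
For the trace norm on $m\times m$ matrices, write $G^{-1/2}g=\sum_ig_iA_i$. The
noncommutative Khintchine inequality \citep{LustPiquardPisier1991} gives
$\kappa\le C$ and, up to universal constants,
\[
w_{G^{-1}}(T)\asymp\inf_{A_i=B_i+C_i}
\Bigl\{\Tr\Bigl[\Bigl(\sum B_iB_i^\top\Bigr)^{1/2}\Bigr]
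+\Tr\Bigl[\Bigl(\sum C_i^\top C_i\Bigr)^{1/2}\Bigr]\Bigr\}.
\]
\end{example}

\begin{example}[The metric must be averaged]\label{ex:helix}
Let $T=B_2^3$, and observe $X\sim\mathcal N(m(\theta),I_3)$, where
\[
m(\theta)=(\theta_1,\ \theta_2+\cos L\theta_1,\ \theta_3+\sin L\theta_1).
\]
Then $G=(Dm)^\top Dm$ and $|(Dm)^{-1}e_1|^2=1+L^2$. Hence
$w_{G(\theta)^{-1}}(T)\ge\sqrt{2/\pi}\,L$ at every $\theta$. Yet the estimator
$X$ has risk at most $1+\sqrt3$. So even the infimum of the pointwise dual
widths is not a lower bound on the risk. The average of $G$ over a period is
$\operatorname{diag}(1+L^2,1,1)$, whose dual width has the correct order.
\end{example}

\section{Martingales with Sparse Covariance}

A \emph{martingale with covariance rate $S_t$} will mean a continuous
martingale $(M_t)_{0\le t\le1}$ in $\R^d$, on any filtered probability space,
with $M_0=0$ and $d\langle M\rangle_t=S_t\,dt$, where $S$ is bounded and
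predictable. We show that such a martingale has small norm if each fixed
direction is rarely active. The active directions may be chosen adaptively.

\subsection{Two Comparison Lemmas}

The first lemma is a standard comparison going back to Maurey; see
\citet{EldanLehec2014}.

\begin{lemma}[Comparison with Brownian motion]\label{lem:heat}
Let $M$ have covariance rate $S_t$. If $S_t\preceq I$ for all $t$, then
$\E\|M_1\|\le w(T)$. If $S_t\succeq I$ for all $t$, then $\E\|M_1\|\ge w(T)$.
\end{lemma}

\begin{proof}
For $\eta>0$, the function $u(t,x)=\E\|x+\sqrt{1+\eta-t}\,g\|$ is smooth, convex
and Lipschitz in $x$, and satisfies $\partial_tu+\frac12\Delta u=0$. By It\^o's
formula,
\[
\E u(1,M_1)-u(0,0)
=\frac12\,\E\int_0^1\Tr\bigl((S_t-I)\nabla^2u(t,M_t)\bigr)\,dt .
\]
Use $\nabla^2u\succeq0$ and let $\eta\to0$.
\end{proof}

The usual matrix Chernoff inequality \citep{Tropp2015} bounds a trace, which
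costs a factor $d$. We need a bound in the semidefinite order. Its proof
estimates moments word by word, in the manner of \citet{Buchholz2001}.

\begin{lemma}[Operator Chernoff bound]\label{lem:chernoff}
Let $Q_1,\dots,Q_n$ be independent random symmetric matrices with
$0\preceq Q_i\preceq I$ and $\E Q_i\preceq\delta I$, where $\delta\le1$. For
$S=\sum_iQ_i$ and $\lambda\ge0$,
\[
\E e^{\lambda S}\preceq(1-\delta+\delta e^\lambda)^n\,I .
\]
\end{lemma}

\begin{proof}
Realize the $Q_i$ on a product space $\Omega$, and let them act by
multiplication on $L^2(\Omega;\R^d)$. Let $E_i$ be the orthogonal projection
that integrates out the $i$th coordinate. It commutes with $E_j$ and $Q_j$ for
$j\ne i$. Moreover,
\[
\|E_iQ_iE_i\|_\op\le\delta,\qquad
\|E_iQ_i\|_\op^2=\|Q_iE_i\|_\op^2=\|E_iQ_i^2E_i\|_\op\le\delta .
\]

Let $u,v$ be constant unit vectors, and consider
$\langle u,Q_{i_1}\cdots Q_{i_p}v\rangle_{L^2}$. Since $E_iu=u$ and $E_iv=v$, we
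may insert $E_i$ just before the first occurrence of $Q_i$ and just after the
last one. An index that occurs once then gives a factor $E_iQ_iE_i$. An index
that occurs more often gives factors $E_iQ_i$ and $Q_iE_i$. All other factors
are contractions. Therefore
\[
\|\E\,Q_{i_1}\cdots Q_{i_p}\|_\op\le\delta^{\#\{i_1,\dots,i_p\}} .
\]
The sum of the right side over all words is $\E b^p$, where $b$ is binomial
with parameters $n$ and $\delta$. Thus $\E S^p\preceq(\E b^p)I$. Summing the
exponential series proves the claim.
\end{proof}

\subsection{The Sparse Martingale Estimate}

\begin{proposition}[Sparse martingales are small]\label{prop:sparse}
Let $M$ have covariance rate $Q_t$, where $0\preceq Q_t\preceq I$ and
$\E Q_t\preceq N^{-2}I$ for all $t$. Then $\E\|M_1\|\le\frac12w(T)$.
\end{proposition}

\begin{proof}
For $j\ge0$, let $\mathcal M_j$ be the class of martingales whose covariance
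rates satisfy $0\preceq Q_t\preceq I$ and $\E Q_t\preceq N^{-2j}I$. Set
\[
\omega_j=\sup_{M\in\mathcal M_j}\frac{\E\|M_1\|}{w(T)},\qquad
\omega^*=\sup_{j\ge1}8^j\omega_j .
\]
We bound $\omega^*$ in terms of itself.

\medskip\noindent\textbf{Step 1: A priori bounds.}
Lemma~\ref{lem:heat} gives $\omega_0\le1$. Every $M\in\mathcal M_j$ satisfies
$\E|M_1|^2\le dN^{-2j}$. Since all norms on $\R^d$ are equivalent and $N\ge8$,
it follows that $\omega^*<\infty$.

\medskip\noindent\textbf{Step 2: Spectral layers of a sum of copies.}
Fix $j\ge1$ and $M\in\mathcal M_j$. Let $\overline M$ be the sum of $n=N^j$
independent copies of $M$. In the product filtration it has covariance rate
$S_t=\sum_{i\le n}Q^{(i)}_t$. For $k\ge0$, define the spectral projections and
martingales
\[
\Pi_{k,t}=\one_{[3k,3k+3)}(S_t),\qquad
M^{[k]}_t=\frac1{\sqrt{3k+3}}\int_0^t\Pi_{k,s}\,d\overline M_s .
\]
Only finitely many are nonzero, and
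$\overline M=\sum_k\sqrt{3k+3}\,M^{[k]}$. The covariance rate of $M^{[k]}$ is
$\Pi_{k,t}S_t\Pi_{k,t}/(3k+3)\preceq\Pi_{k,t}$.

Apply Lemma~\ref{lem:chernoff} with $\delta=n^{-2}$ and $\lambda=\log n$. For
$k\ge1$ it gives
\[
\E\Pi_{k,t}\preceq n^{-3k}\,\E e^{\lambda S_t}
\preceq n^{-3k}(1+1/n)^n I\preceq n^{-2k}I\preceq N^{-2k}I .
\]
Hence $M^{[k]}\in\mathcal M_k$. This also holds trivially for $k=0$.

\medskip\noindent\textbf{Step 3: Closing the estimate.}
By Lemma~\ref{lem:growth} and the triangle inequality,
\[
\frac{8^j\,\E\|M_1\|}{w(T)}\le\frac{\E\|\overline M_1\|}{w(T)}
\le\sum_{k\ge0}\sqrt{3k+3}\;\omega_k
\le\sqrt3+\sqrt3\,\omega^*\sum_{k\ge1}\Bigl(\frac{\sqrt2}{8}\Bigr)^k
\le\sqrt3+\frac{\omega^*}2 .
\]
Take the supremum over $M$ and $j$. Since $\omega^*$ is finite, we get
$\omega^*\le2\sqrt3<4$. In particular $\omega_1\le\frac12$.
\end{proof}

\section{From Indistinguishability to Width}

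\subsection{Vectors with Bounded Fisher Information}

\begin{theorem}[Gaussian minoration]\label{thm:core}
If $Z$ is a bounded random vector with $J(Z)\preceq G$, then
\[
\E\|Z\|\ge c\,\frac{w_{G^{-1}}(T)}{\kappa(T)} .
\]
\end{theorem}

\begin{proof}
After a linear change of coordinates we may assume $G=I$. By \eqref{eq:hell},
$\TV(Z,Z+v)\le\frac12$ for every unit vector $v$. We embed $Z$ in a martingale,
and show that a sum of $O(\kappa(T)^2)$ copies is nondegenerate apart from a
sparse martingale.

\medskip\noindent\textbf{Step 1: Localization.}
Let $B$ be a Brownian motion independent of $Z$, and put
$Y_t=\frac t4Z+B_t$ for $0\le t\le1$. Given $(Y_s)_{s\le t}$, the law of $Z$ is
its original law reweighted by
$\exp(\frac14\langle Y_t,z\rangle-\frac t{32}|z|^2)$. The conditional mean $a_t$
and covariance $A_t$ are therefore continuous functions of $(t,Y_t)$. The
filtering equation \citep[Chapter~8]{LiptserShiryaev2001} states that
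\[
da_t=\tfrac14A_t\,dW_t,
\]
where $W_t=Y_t-\frac14\int_0^ta_s\,ds$ is a Brownian motion in the filtration
of $Y$. Thus $M_t=a_t-\E Z$ has covariance rate $A_t^2/16$. Jensen's inequality
gives $\E\|M_1\|\le2\E\|Z\|$.

\medskip\noindent\textbf{Step 2: No direction is always degenerate.}
Let $\tau=1/400$ and $Q_t=\one_{[0,\tau]}(A_t)$. We claim that
\begin{equation}\label{eq:Q}
\E Q_t\preceq0.7\,I .
\end{equation}
Fix a unit vector $v$. The pairs $(Z,Y_t)$ and $(Z+v,Y_t)$ are the images of
$(Z,B_t)$ and $(Z+v,B_t-\frac t4v)$ under the map
$(z,b)\mapsto(z,\frac t4z+b)$. Hence
\[
\TV\bigl((Z,Y_t),(Z+v,Y_t)\bigr)\le\frac12+\frac{\sqrt t}{4\sqrt{2\pi}}\le0.6 .
\]
Put $\xi=\langle Q_tv,Z-a_t\rangle$ and $q=v^\top Q_tv\in[0,1]$. Then
$\E\xi^2=\E\,v^\top Q_tA_tQ_tv\le\tau$, so $\E|\xi|\le0.05$. Replacing
$(Z,Y_t)$ by $(Z+v,Y_t)$ replaces $\xi$ by $\xi+q$. Consequently
\[
\E q-0.05\le\E\min\{1,|\xi+q|\}\le\E\min\{1,|\xi|\}+0.6\le0.65,
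\]
which proves \eqref{eq:Q}.

\medskip\noindent\textbf{Step 3: Amplification.}
Let $\overline M$ be the sum of $m=\lceil25\log N\rceil$ independent copies of
$M$, and let $S_t$ be its covariance rate. Put
\[
K_t=\sum_{i\le m}Q_t^{(i)},\qquad\Pi_t=\one_{(0.9m,\infty)}(K_t).
\]
Since $A_t^2\succeq\tau^2(I-Q_t)$,
\begin{equation}\label{eq:S}
S_t\succeq\frac{\tau^2}{16}(mI-K_t)\succeq\alpha^2m\,(I-\Pi_t),
\qquad\alpha=\frac{\tau}{\sqrt{160}} .
\end{equation}
Hoeffding's lemma gives $0.3+0.7e^\lambda\le e^{0.7\lambda+\lambda^2/8}$. So
\eqref{eq:Q} and Lemma~\ref{lem:chernoff}, with $\lambda=0.8$, yield
\[
\E\Pi_t\preceq e^{-0.9\lambda m}\,\E e^{\lambda K_t}
\preceq e^{-0.08m}I\preceq N^{-2}I .
\]

\medskip\noindent\textbf{Step 4: Filling in the missing directions.}
Let $B'$ be a further independent Brownian motion, and put
$M'_t=\int_0^t\Pi_s\,dB'_s$. Proposition~\ref{prop:sparse} gives
$\E\|M'_1\|\le\frac12w(T)$. By \eqref{eq:S}, the martingale
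$\overline M+\alpha\sqrt m\,M'$ has covariance rate
$S_t+\alpha^2m\Pi_t\succeq\alpha^2mI$. Lemma~\ref{lem:heat} now gives
\[
\alpha\sqrt m\,w(T)\le\E\|\overline M_1\|+\alpha\sqrt m\,\E\|M'_1\|
\le2m\,\E\|Z\|+\tfrac12\alpha\sqrt m\,w(T).
\]
Thus $\E\|Z\|\ge\alpha w(T)/(4\sqrt m)$, and $m\le C\kappa(T)^2$ by
\eqref{eq:N}.
\end{proof}

The extremal vectors are built from the classical density of least Fisher
information on an interval,
\begin{equation}\label{eq:cos}
\pi^{-1}\cos^2(x/2)\,\one_{[-\pi,\pi]}(x),
\end{equation}
whose Fisher information equals $1$.

\begin{lemma}[Extremal noise]\label{lem:extremal}
For every $T$ there is a bounded random vector $Z$ with finite Fisher
information and $\E\|Z\|\le2\pi\,w_{J(Z)^{-1}}(T)/\kappa(T)$.
\end{lemma}

\begin{proof}
Choose $x_1,\dots,x_m$ with
$\E\|\sum g_ix_i\|>\frac12\kappa(T)\,\E\|\sum\eps_ix_i\|$. After adding short
vectors, we may assume that they span $\R^d$. Let $A$ be the matrix with these
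columns, and let $G=(AA^\top)^{-1}$. Put $Z=A\xi$, where $\xi$ has independent
coordinates with density \eqref{eq:cos}.

We have $Z+h=A(\xi+A^\top Gh)$ and $|A^\top Gh|=\|h\|_G$. Hence
$H(Z,Z+h)\le\frac12\|h\|_G$, which means $J(Z)\preceq G$. By the contraction
principle,
\[
\E\|Z\|\le\pi\,\E\Bigl\|\sum\eps_ix_i\Bigr\|
\le\frac{2\pi}{\kappa(T)}\,w_{G^{-1}}(T)
\le\frac{2\pi}{\kappa(T)}\,w_{J(Z)^{-1}}(T). \qedhere
\]
\end{proof}

\subsection{From Two-Point Tests to Fisher Information}

The shifts that are hard to detect need not form an ellipsoid, or even a
connected set. The next lemma encloses all of them in the Fisher ellipsoid of
a single vector of comparable size. Its proof uses the Bernoulli decomposition
of \citet{Mineka1973}. \citet{Brazitikos2026} uses a different weighted sum of
copies to regularize log-concave vectors.

\begin{lemma}[Regularization]\label{lem:reg}
For each $\beta\in(0,1]$ there is a constant $L_\beta$ with the following
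property. Let $Z_1,Z_2,\dots$ be independent copies of a bounded random vector
$Z$ in $\R^d$. Let $U$ be independent of them, with finite Fisher information.
Then
\[
Z^*=U+\sum_{k\ge1}k^{-2}Z_k
\]
has finite Fisher information, and $\|v\|_{J(Z^*)}\le L_\beta$ for every $v$
with $\TV(Z,Z+v)\le1-\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:hell}, $J(Z^*)\preceq J(U)$. Fix $v$, and let $\nu$ be the minimum
of the laws of $Z+v/2$ and $Z-v/2$. Its mass is at least $\beta$. The law of
$Z$ dominates the translates of $\nu$ by $v/2$ and by $-v/2$, and hence their
average. We can therefore write
\[
Z_k=Z_k'+\tfrac12b_k\eps_kv .
\]
Here the pairs $(Z'_k,b_k)$ are i.i.d., $b_k$ is Bernoulli with mean $\beta$,
and the signs $\eps_k$ are independent of everything else. Conditionally on $U$
and on all the pairs, $Z^*$ is a constant plus $\xi v$, where
\[
\xi=\sum_{k\ge1}\frac{b_k\eps_k}{2k^2}\in[-1,1].
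\]

Given $b=(b_k)$, the characteristic function of $\xi$ is
$\chi_b(t)=\prod_{k:\,b_k=1}\cos\frac t{2k^2}$. At least $\sqrt{|t|}/2-1$
integers $k$ satisfy $\frac12\le\frac{|t|}{2k^2}\le2$, and for each of them
$|\cos\frac t{2k^2}|\le0.9$. Hence
$\E|\chi_b(t)|\le(1-\beta/10)^{\sqrt{|t|}/2-1}$. It follows that
\[
K_b=\frac1{2\pi}\int_\R t^2|\chi_b(t)|\,dt
\qquad\text{satisfies}\qquad \E K_b\le L_\beta^2/4
\]
for a finite $L_\beta$ depending only on $\beta$.

By Fourier inversion, $\xi$ almost surely has a conditional density
$f\in C^2(\R)$ with $|f''|\le K_b$. Since $0\le f(x)+sf'(x)+K_bs^2/2$ for all
$s$, we obtain Glaeser's inequality $(f')^2\le2K_bf$. Thus $\sqrt f$ is
Lipschitz with constant $\sqrt{K_b/2}$. It is supported in $[-1,1]$, so
$\|(\sqrt f)'\|_{L^2}^2\le K_b$. The conditional laws of $\xi$ and $\xi+s$ are
therefore at squared Hellinger distance at most $K_bs^2$. By joint convexity,
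\[
H^2(Z^*,Z^*+sv)\le s^2\,\E K_b\le s^2L_\beta^2/4 .
\]
Divide by $s^2$ and let $s\to0$.
\end{proof}

In applications we take $\|U\|\le\eta$ with $\eta$ arbitrarily small, and use
$\sum k^{-2}<2$.

\begin{definition}[Two-point width]
For $V\subset\R^d$, let
\[
W(V,T)=\inf\bigl\{w_{G^{-1}}(T):\ G\succ0,\ \|v\|_G\le1\text{ for all }v\in V\bigr\}.
\]
\end{definition}

For any $G$ in this infimum, the Gaussian vector $G^{-1/2}g$ is within total
variation $1/\sqrt{2\pi}$ of each of its translates by $V$. No other noise can
be much smaller and still hide the same shifts.

\begin{theorem}[Gaussian noise is optimal up to $\kappa$]\label{thm:twopoint}
Let $Z$ be a random vector in $\R^d$ with $\TV(Z,Z+v)\le1-\beta$ for all
$v\in V$, where $\beta>0$. Then
\[
\E\|Z\|\ge c_\beta\,\frac{W(V,T)}{\kappa(T)},
\]
where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

\begin{proof}
Choose $t$ with $\PP(\|Z\|>t)\le\beta/4$, and let $Z'=Z\one_{\{\|Z\|\le t\}}$.
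Then $\TV(Z',Z'+v)\le1-\beta/2$ on $V$. Apply Lemma~\ref{lem:reg} to $Z'$. The
matrix $J(Z^*)/L_{\beta/2}^2$ is admissible in the definition of $W(V,T)$. By
Theorem~\ref{thm:core},
\[
W(V,T)\le L_{\beta/2}\,w_{J(Z^*)^{-1}}(T)
\le CL_{\beta/2}\,\kappa(T)\,\bigl(2\E\|Z\|+\eta\bigr).
\]
Let $\eta\to0$.
\end{proof}

\section{Estimation Bound}

\subsection{Setup}

Estimators may be biased and randomized. For $G\succ0$, define
\[
R(G)=\inf\bigl\{\rho:\ \text{some $Z$ has $\|Z\|\le\rho$ a.s.\ and }
J(Z)\preceq G\bigr\}.
\]
Up to the smoothness required of the density, $R(I)$ is the information
capacity of the unit ball in the sense of \citet{SmirnovVershynin2026}. The
function $R$ is finite and decreasing in $G$, and satisfies
$R(\lambda^2G)=R(G)/\lambda$. It is therefore continuous.

\begin{lemma}[Capacity bounds]\label{lem:capacity}
Let $G\succ0$.
\begin{enumerate}
\item $R(G)\ge c\,w_{G^{-1}}(T)/\kappa(T)$.
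\item If $\TV(Z,Z+h)\le\frac12\|h\|_G$ for all $h$, then
$\PP\bigl(\|Z\|\ge cR(G)\bigr)>\frac18$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from Theorem~\ref{thm:core}. For the second, put
$L=L_{1/2}$ and $t=R(G)/(5L)$, and suppose that $\PP(\|Z\|\ge t)\le\frac18$.
Then $Z'=Z\one_{\{\|Z\|<t\}}$ satisfies $\TV(Z',Z'+h)\le\frac12$ whenever
$\|h\|_G\le\frac12$. Lemma~\ref{lem:reg}, applied to $Z'$, gives
$J(Z^*)\preceq4L^2G$. Hence $J(2LZ^*)\preceq G$ and $R(G)\le2L(2t+\eta)$.
Letting $\eta\to0$ gives $R(G)\le\frac45R(G)$, which contradicts $R(G)>0$.
\end{proof}

For a prior density $\varphi$, we write $J(\varphi)$ for its Fisher matrix and
$G_\varphi=\int G(\theta)\varphi(\theta)\,d\theta$.

\begin{proposition}[Van Trees inequality in every norm]\label{prop:vt}
Consider a regular model, and a prior $\varphi$ with finite Fisher information
and compact support in $\Theta$. Let $\theta\sim\varphi$, let $X\sim p_\theta$,
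and put $\Lambda=J(\varphi)+G_\varphi$. Then every estimator satisfies
\[
\PP\bigl(\|\widehat\theta(X)-\theta\|\ge cR(\Lambda)\bigr)>\frac18,
\qquad\text{and hence}\qquad
\E\|\widehat\theta(X)-\theta\|\ge c\,\frac{w_{\Lambda^{-1}}(T)}{\kappa(T)} .
\]
\end{proposition}

\begin{proof}
The function $u(\theta)=\sqrt{\varphi(\theta)}\sqrt{p_\theta}$, extended by
zero, is in $W^{1,2}(\R^d;L^2)$. Since $\sqrt{p_\theta}$ has unit norm, it is
orthogonal to its derivatives. Hence
$4\|\partial_hu\|_{L^2}^2=h^\top\Lambda h$. The densities of $(\theta,X)$ and
$(\theta+h,X)$ are $u^2$ and $u(\cdot-h)^2$, so their Hellinger distance is at
most $\frac12\|h\|_\Lambda$. Applying
$(\theta,x)\mapsto\theta-\widehat\theta(x)$ shows that the error
$Z=\theta-\widehat\theta(X)$ satisfies $\TV(Z,Z+h)\le\frac12\|h\|_\Lambda$. Now
use Lemma~\ref{lem:capacity}.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Cram\'er--Rao inequality in every norm]\label{thm:main}
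Consider a regular model whose parameter set contains
$D=\{\theta:\|\theta-\theta_0\|\le r\}$, where $r>0$. For every $n\ge1$ and
every estimator $\widehat\theta$ based on $n$ independent observations, there
is $\theta\in D$ such that
\[
\PP_\theta\Bigl(\|\widehat\theta-\theta\|\ge
c\,\min\Bigl\{r,\ \frac{\wbar(T;D)}{\kappa(T)\sqrt n}\Bigr\}\Bigr)>\frac18 .
\]
\end{theorem}

\begin{proof}
The $n$-fold product model is regular, with Fisher matrix $nG(\theta)$. We may
therefore assume $n=1$. We need a prior adapted to the averaged metric, which
itself depends on the prior, so we use a fixed point.

\medskip\noindent\textbf{Step 1: A continuous family of priors.}
Let $\mathcal G=\operatorname{conv}\{G(\theta):\theta\in D\}$. This is a compact
convex set of positive definite matrices. On it, define the continuous function
\[
\lambda(G)=\max\{1,\ 3R(G)/r\}.
\]
For $G\in\mathcal G$, choose $Z$ with $\|Z\|\le\frac32R(G)$ and
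$J(Z)\preceq G$. The law of $\theta_0+2Z/\lambda(G)$ is a prior $\varphi_G$ on
$D$ with $J(\varphi_G)\preceq\frac14\lambda(G)^2G$. By continuity,
$J(\varphi_G)\preceq\lambda(G')^2G'$ for all $G'$ in a neighborhood of $G$.

Cover $\mathcal G$ by finitely many such neighborhoods, centered at matrices
$G_i$. Take a subordinate partition of unity $(\chi_i)$, and put
$\psi_G=\sum_i\chi_i(G)\varphi_{G_i}$. Since bounds on Fisher information are
preserved under mixtures,
\[
J(\psi_G)\preceq\lambda(G)^2G\qquad\text{for all }G\in\mathcal G .
\]

\medskip\noindent\textbf{Step 2: The fixed point.}
The map $G\mapsto\int G(\theta)\psi_G(\theta)\,d\theta$ is continuous from
$\mathcal G$ to itself. By Brouwer's theorem it has a fixed point $\overline G$.
For the prior $\varphi=\psi_{\overline G}$,
\[
\Lambda=J(\varphi)+G_\varphi\preceq2\lambda(\overline G)^2\,\overline G .
\]

\medskip\noindent\textbf{Step 3: Conclusion.}
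By the monotonicity and homogeneity of $R$, and by Lemma~\ref{lem:capacity},
\[
R(\Lambda)\ge\frac{R(\overline G)}{\sqrt2\,\lambda(\overline G)}
=\frac1{\sqrt2}\min\Bigl\{R(\overline G),\ \frac r3\Bigr\}
\ge c\,\min\Bigl\{r,\ \frac{\wbar(T;D)}{\kappa(T)}\Bigr\}.
\]
Proposition~\ref{prop:vt} gives the claim on average over $\theta\sim\varphi$,
and hence for some $\theta\in D$.
\end{proof}

\begin{remark}[Convex constraints on the information]
If all the $G(\theta)$ lie in a convex set $\mathcal C$, then
$\wbar(T;D)\ge\inf_{G\in\mathcal C}w_{G^{-1}}(T)$. In particular, if
$G(\theta)\preceq G_0$ on $D$, the theorem holds with $w_{G_0^{-1}}(T)$. Trace
constraints are another example. The case $n=1$ covers dependent and adaptively
collected data, with $G(\theta)$ the Fisher matrix of the whole sample.
\end{remark}

\subsection{Tightness for Every Norm}

\begin{theorem}[The factor $\kappa$ is necessary]\label{thm:tight}
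For every $T$ and every $n\ge1$, there are a regular model on $\R^d$ with
constant Fisher matrix $G$, and an estimator based on $n$ independent
observations, such that for all $\theta$,
\[
\PP_\theta\Bigl(\|\widehat\theta-\theta\|\ge
C\,\frac{w_{G^{-1}}(T)}{\kappa(T)\sqrt n}\Bigr)<\frac18 .
\]
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:extremal}, and let $q=\min\{1,3/n\}$. An
observation equals $\theta+Z$ with probability $q$, and a blank symbol
otherwise. This model is regular, with $G=qJ(Z)$. Let $\widehat\theta$ be the
first observation that is not blank, or $0$ if there is none. The latter has
probability at most $e^{-3}<\frac1{16}$. Otherwise the error has the law of $Z$,
and $\PP(\|Z\|\ge16\E\|Z\|)\le\frac1{16}$. Finally,
\[
16\,\E\|Z\|\le32\pi\sqrt q\;\frac{w_{G^{-1}}(T)}{\kappa(T)}
\le32\pi\sqrt3\;\frac{w_{G^{-1}}(T)}{\kappa(T)\sqrt n}. \qedhere
\]
\end{proof}

\subsection{Models Without Fisher Information}

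Theorem~\ref{thm:twopoint} gives a form of Assouad's lemma in which the
directions need not be orthogonal, or even linearly independent.

\begin{corollary}[Assouad's lemma in every norm]\label{cor:assouad}
Let $(P_\sigma)_{\sigma\in\{0,1\}^p}$ satisfy
$\TV(P_\sigma,P_{\sigma'})\le1-\beta$ whenever $\sigma$ and $\sigma'$ differ in
one coordinate. For any $v_1,\dots,v_p\in\R^d$, every estimator $\widehat\psi$
of $\psi(\sigma)=\sum_j\sigma_jv_j$ satisfies
\[
2^{-p}\sum_\sigma\E_\sigma\|\widehat\psi-\psi(\sigma)\|
\ge c_{\beta/2}\,\frac{W(\{v_1,\dots,v_p\},T)}{\kappa(T)} .
\]
\end{corollary}

\begin{proof}
Let $\sigma$ be uniform, let $X\sim P_\sigma$, and put
$Z=\psi(\sigma)-\widehat\psi(X)$. Fix $j$. For each $\sigma$ with $\sigma_j=0$,
push the measure $2^{-p}\min\{P_\sigma,P_{\sigma+e_j}\}$ forward by
$x\mapsto\psi(\sigma+e_j)-\widehat\psi(x)$. The sum of these measures has mass
at least $\beta/2$. It is dominated both by the law of $Z+v_j$ and by the law of
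$Z$. Thus $\TV(Z,Z+v_j)\le1-\beta/2$, and Theorem~\ref{thm:twopoint} applies.
\end{proof}

A randomized map $\mathcal A$ on $K^n$ is \emph{$(\eps,\delta)$-differentially
private} if
$\PP(\mathcal A(x)\in E)\le e^\eps\PP(\mathcal A(x')\in E)+\delta$ for all
events $E$ and all $x,x'$ differing in one entry. For $\eps<1$ and
$\delta\le\frac12$, adding correlated Gaussian noise to the mean $\bar x$
achieves this with expected error at most
$C\sqrt{\log(1/\delta)}\,W(K-K,T)/(\eps n)$; see \citet{DworkRoth2014} for the
isotropic case, to which it reduces by a linear map.

\begin{corollary}[Private means in every norm]
Let $K\subset\R^d$ be finite, and let $0<\eps\le1$, $\delta\le\eps/30$ and
$n\ge2|K|/\eps$. Every $(\eps,\delta)$-differentially private
$\mathcal A:K^n\to\R^d$ satisfies
\[
\max_{x\in K^n}\E\|\mathcal A(x)-\bar x\|\ge c\,\frac{W(K-K,T)}{\kappa(T)\,\eps n}.
\]
\end{corollary}

\begin{proof}
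Write $K=\{y_0,\dots,y_p\}$ and $k=\lceil1/\eps\rceil\le2/\eps$. Reserve $p$
disjoint blocks of $k$ entries. Fill block $j$ with $y_j$ if $\sigma_j=1$, and
fill all remaining entries with $y_0$. The mean is $y_0+\sum_j\sigma_jv_j$,
where $v_j=k(y_j-y_0)/n$.

Let $P,P'$ be the output laws for two neighboring values of $\sigma$. Applying
the privacy inequality $k$ times gives
$P(E)\le e^2P'(E)+ke^2\delta\le e^2P'(E)+\frac12$. Hence
$P(E^c)+P'(E)\ge e^{-2}/2$ for all $E$, that is, $\TV(P,P')\le1-e^{-2}/2$. Apply
Corollary~\ref{cor:assouad}, together with the homogeneity of $W$ and the
inequality $W(K-K,T)\le2W(K-y_0,T)$.
\end{proof}

\section{Infinite Dimensions}

Let $\mathbb X$ be a separable Banach space, and define $\kappa(\mathbb X)$ using
finite families in $\mathbb X$. We use two classical results
\citep[Chapter~9]{LedouxTalagrand1991}.
\begin{itemize}
\item (Maurey--Pisier.) We have $\kappa(\mathbb X)<\infty$ if and only if
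$\mathbb X$ has finite cotype. Equivalently, $\mathbb X$ does not contain the
spaces $\ell_\infty^m$ uniformly.
\item (Hoffmann-J{\o}rgensen--Kwapie\'n.) If $\mathbb X$ contains no copy of
$c_0$, then a Gaussian series whose partial sums are bounded in $L^1$ converges
almost surely.
\end{itemize}
The Cameron--Martin space of a centered Gaussian vector $\Gamma$ is the Hilbert
space with unit ball
\[
B_\Gamma=\{v\in\mathbb X:\ f(v)^2\le\E f(\Gamma)^2\text{ for all }f\in\mathbb X^*\}.
\]
It consists of the $v$ for which $\Gamma$ and $\Gamma+v$ have equivalent laws.

\begin{theorem}[Characterization of finite cotype]\label{thm:banach}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\mathbb X$ has finite cotype.
\item[(b)] There is $a>0$ such that $\E\|Z\|\ge a\,\E\|J(Z)^{-1/2}g\|$ for every
bounded random vector $Z$ with finite Fisher information on a finite-dimensional
subspace of $\mathbb X$.
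\item[(c)] For every random vector $Z$ in $\mathbb X$, there is a centered
Gaussian vector in $\mathbb X$ whose Cameron--Martin space contains every $v$
with $\TV(Z,Z+v)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:core} and Lemma~\ref{lem:extremal}, (b) holds if and only if
$\kappa(\mathbb X)<\infty$. So (a) and (b) are equivalent.

\medskip\noindent\textbf{(a) implies (c).}
Fix $\beta\in(0,\frac12]$, and let $V_\beta=\{v:\TV(Z,Z+v)\le1-2\beta\}$. Choose
$t$ with $\PP(\|Z\|>t)\le\beta/2$, and put $Z'=Z\one_{\{\|Z\|\le t\}}$. Then
$\TV(Z',Z'+v)\le1-\beta$ on $V_\beta$. Let $(v_i)$ be a dense sequence in
$V_\beta$, and let $F_n=\operatorname{span}(v_1,\dots,v_n)$.

By the Bartle--Graves theorem, the quotient map $q:\mathbb X\to\mathbb X/F_n$
has a continuous right inverse $s$ with $\|s(y)\|\le2\|y\|$. The map
$z\mapsto z-s(qz)$ takes values in $F_n$ and commutes with translations by
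$F_n$. The image of $Z'$ under this map has norm at most $3t$. Apply
Theorem~\ref{thm:twopoint} to it. We obtain an inner product $G_n$ on $F_n$
with $\|v_i\|_{G_n}\le1$ for $i\le n$, whose standard Gaussian vector has
expected norm at most $K=1+3t\kappa(\mathbb X)/c_\beta$. By Jensen's inequality,
\begin{equation}\label{eq:ons}
\E\Bigl\|\sum_ig_ie_i\Bigr\|\le K
\end{equation}
for every $G_n$-orthonormal system $(e_i)$. In particular,
$\|x\|\le\sqrt{\pi/2}\,K\|x\|_{G_n}$ on $F_n$.

Pass to a subsequence along which $G_n(v_i,v_j)$ converges for all $i,j$. The
limit is an inner product on $\bigcup_nF_n$, nondegenerate by the last
inequality. By continuity, its finite orthonormal systems satisfy
\eqref{eq:ons}. Apply the Gram--Schmidt procedure to $(v_i)$ to obtain $(e_i)$.
Since $\mathbb X$ contains no copy of $c_0$, the series
$\Gamma_\beta=\sum_ig_ie_i$ converges. The closed set $B_{\Gamma_\beta}$
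contains every $v_i$, and hence all of $V_\beta$.

Finally, take the $\Gamma_{1/j}$, $j\ge2$, independent, and choose $a_j>0$ with
$\sum_ja_j\E\|\Gamma_{1/j}\|<\infty$. The Cameron--Martin space of
$\sum_ja_j\Gamma_{1/j}$ contains every $V_{1/j}$, as required.

\medskip\noindent\textbf{(c) implies (a).}
Suppose $\kappa(\mathbb X)=\infty$. For each $n$, choose a finite family
$(x_{n,i})_i$ with
\[
\E\Bigl\|\sum_i\eps_ix_{n,i}\Bigr\|\le2^{-n},\qquad
\E\Bigl\|\sum_ig_ix_{n,i}\Bigr\|\ge n .
\]
By Khintchine's inequality, $Ah=\sum_n\sum_ih_{n,i}x_{n,i}$ defines a bounded
operator from $\ell_2$ to $\mathbb X$. Let the $\xi_{n,i}$ be independent with
density \eqref{eq:cos}. By the contraction principle, the series
$Z=\sum_n(\sum_i\xi_{n,i}x_{n,i})$ converges absolutely almost surely. For
$|h|\le1$,
\[
\TV(Z,Z+Ah)\le H(\xi,\xi+h)\le\tfrac12 .
\]
If (c) held, $A$ would map $\ell_2$ into the Cameron--Martin space of some
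$\Gamma$. By the closed graph theorem it would do so with a finite norm $L$.
Then $\sum_if(x_{n,i})^2\le L^2\,\E f(\Gamma)^2$ for all $f\in\mathbb X^*$ and
all $n$. Comparison of Gaussian covariances gives
$n\le\E\|\sum_ig_ix_{n,i}\|\le L\,\E\|\Gamma\|$ for all $n$, a contradiction.
\end{proof}

\section{Discussion}

\subsection{What the Fisher Metric Determines}

Theorems~\ref{thm:main} and~\ref{thm:tight} give the dual Fisher width the
statistical meaning proposed by \citet{Ky2026a}. For $\ell_1$, the trace norm,
and any other family of norms with bounded $\kappa$, no model with Fisher matrix
at most $G$ is easier than the Gaussian shift model by more than a constant
factor. For the remaining norms a model can be easier, and bounded noise with
independent coefficients already achieves the largest possible gain. When the
metric varies, Example~\ref{ex:helix} shows that it must be averaged before it
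is inverted.

\subsection{Limitations and Future Directions}

\textbf{Individual metrics.}
The factor $\kappa(T)$ is optimal for each norm, in the worst case over $G$. For
a prescribed pair $(T,G)$, the least error allowed by Fisher information is of
order $R(G)$. Lemma~\ref{lem:capacity}, whose second part applies to
$Z=G^{-1/2}g$, gives
\[
c\,w_{G^{-1}}(T)/\kappa(T)\le R(G)\le C\,w_{G^{-1}}(T).
\]
We do not have a geometric formula for $R(G)$ when $\kappa(T)$ is large.

\textbf{Attainability.}
Our bounds concern what Fisher information implies. A particular model can be
much harder than its Fisher metric suggests, for instance when distant
parameters give similar distributions.

\textbf{Intrinsic losses.}
The loss is a norm in a fixed chart, and $\wbar(T;D)$ is invariant only under
affine changes of that chart. A version for Finsler losses would need a way to
average the Fisher metric across different tangent spaces.

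\end{document}
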